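# Doubly Steiner Systems with Fixed Weights: the Exact Bounds for Large Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly Steiner system $S(t_1,t_2,w_1,w_2,n_1,n_2)$ is the analog of a Steiner system among doubly constant weight codes. Silberstein proved that these systems are diameter perfect and gave lower bounds on $n_1$ and $n_2$. In this work we show how far such bounds can be improved.

We first prove that if $n_1>w_1$ and $n_2>w_2$, then
$$\frac{t_2(w_1-t_1)}{n_1-w_1}+\frac{t_1(w_2-t_2)}{n_2-w_2}\le 1 .$$
Silberstein's argument bounds each summand by $1$. A system taken from the Golay code attains equality.

Next we fix $w_1,w_2,t_1,t_2$, with $t_1+t_2\ge2$, and solve the existence problem for all sufficiently large $n_1$ and $n_2$. The system exists if and only if the natural divisibility conditions and two explicit lower bounds on the lengths hold. For fixed weights, fixed Johnson distance smaller than $w_1+w_2$, and large $n_1,n_2$, this also determines when a diameter perfect doubly constant weight code exists.

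## List of symbols

| Symbol | Meaning |
|---|---|
| $X_1,X_2$ | disjoint sets of $n_1$ and $n_2$ points |
| $t$ | $t_1+t_2$ |
| $k_i$, $u_i$ | $w_i-t_i$ and $n_i-w_i$ |
| $\mu_i(j)$ | $\binom{n_i-j}{t_i-j}/\binom{w_i-j}{t_i-j}$, for $0\le j\le t_i$ |
| $b$ | $\mu_1(0)\mu_2(0)$ |
| $U(n,w,s)$ | the Johnson bound |

# 1. Introduction

The perfect and the diameter perfect codes in the Johnson graph have recently been classified. There are no nontrivial perfect codes [3], and a diameter perfect code with at least two codewords is a Steiner system or the complement of one [14]. By Keevash's theorem [7], the lengths of these codes are therefore known for every fixed weight, apart from finitely many.

For doubly constant weight codes the role of Steiner systems is played by doubly Steiner systems. Here divisibility does not decide existence even for long codes, since each of the two lengths bounds the other. Our subject is the exact form of these bounds.

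## 1.1 Definitions

We identify a binary word with its support in $X_1\cup X_2$. A set $E$ is from *configuration* $(|E\cap X_1|,|E\cap X_2|)$. A *doubly constant weight code* is a collection of sets from configuration $(w_1,w_2)$. The *J-distance* between two codewords is half of their Hamming distance. The maximum size of a code with Hamming distance at least $\delta$ is denoted by $T(w_1,n_1,w_2,n_2,\delta)$.

Throughout, $w_i\ge1$ and $0\le t_i\le w_i<n_i$.

**Definition.** A *doubly Steiner system* $S(t_1,t_2,w_1,w_2,n_1,n_2)$ is a doubly constant weight code such that

1. every set from configuration $(t_1,t_2)$ lies in exactly one codeword;
2. two codewords have at most $t-1$ common points, i.e., their J-distance is at least $w_1+w_2-t+1$.

Such a system has $b$ codewords.

An *anticode* of diameter $D$ is a collection of words at pairwise J-distance at most $D$. A code with J-distance at least $D+1$ is *$D$-diameter perfect* if its size times the maximum size of such an anticode equals $\binom{n_1}{w_1}\binom{n_2}{w_2}$.

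By the Johnson bound [6], a collection of $w$-subsets of an $n$-set which covers each $s$-set at most once has at most
$$U(n,w,s)=\left\lfloor\frac nw\left\lfloor\frac{n-1}{w-1}\cdots\left\lfloor\frac{n-s+1}{w-s+1}\right\rfloor\cdots\right\rfloor\right\rfloor$$
members, where $U(n,w,0)=1$.

## 1.2 Doubly Steiner systems (survey of known results)

Etzion [2] introduced doubly Steiner systems, showed that they are optimal codes, and gave bounds on their length. He related them to Howell designs, Kirkman squares, orthogonal arrays and large sets. Silberstein [11, Lemma 65] showed that they are diameter perfect. Adapting an argument of Tits [12], she obtained the following bounds. We give them in the full strength of her proof.

**Theorem 1** [11, proof of Theorem 67]. In a doubly Steiner system,
$$u_1\ge t_2k_1,\qquad u_2\ge t_1k_2,\qquad u_i\ge 1+t_ik_i\quad(i=1,2).$$

For $t=2$, long optimal codes have been constructed from decompositions of edge-colored digraphs [1, 15]. The existence of generalized Steiner systems, which are the nonbinary analog, is treated in [13]. We know of no earlier existence theorem for doubly Steiner systems with arbitrary $t_1,t_2,w_1,w_2$.

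## 1.3 Organization of this work

In Section 2 we improve Theorem 1 for all lengths (Theorem 2) and give three further necessary conditions (Lemma 3).

In Section 3 we prove the main result, Theorem 4. For fixed weights, $t\ge2$ and large $n_1,n_2$, those three conditions are sufficient. The proof uses Keevash's decomposition theorems. These do not apply directly, because the $t$-sets outside configuration $(t_1,t_2)$ are only partly covered. The main task is to choose the uncovered sets when a length is at or near its bound. A proposition needed for this is proved in Appendix A.

# 2. Necessary conditions for existence of a doubly Steiner system

## 2.1 Improvement of Silberstein's bounds

As in [11, 12], we consider a $(t+1)$-set which lies in no codeword. We count all the codewords which meet it in $t$ points, including those that do not meet it in configuration $(t_1,t_2)$.

**Theorem 2.** If a doubly Steiner system $S(t_1,t_2,w_1,w_2,n_1,n_2)$ exists, with $n_1>w_1$ and $n_2>w_2$, then
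$$\frac{t_2k_1}{u_1}+\frac{t_1k_2}{u_2}\le1. \tag{1}$$
Moreover,
$$u_1\ge 1+t_1k_1+\frac{t_2k_1(k_1-1)u_2}{(k_2+1)u_1},$$
and the same holds with the indices exchanged.

*Proof.* Call a set $S$ from configuration $(t_1+1,t_2)$ *free* if no codeword contains it. A set from configuration $(t_1,t_2)$ lies in exactly $u_1$ free sets. Hence the number of free sets is
$$b\binom{w_1}{t_1}\binom{w_2}{t_2}\frac{u_1}{t_1+1}>0 .$$

Let $S$ be free, and consider the codewords which contain all points of $S$ but one. Two of them omit different points, so they share $t-1$ points of $S$. Therefore they are disjoint outside $S$.

Exactly $t_1+1$ of these codewords omit a point of $X_1$, and their parts outside $S$ are from configuration $(k_1,k_2)$. Let $m(S)$ be the number which omit a point of $X_2$. Their parts outside $S$ are from configuration $(k_1-1,k_2+1)$. Counting the points of $X_2\setminus S$ and of $X_1\setminus S$ gives
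$$u_2\ge t_1k_2+m(S)(k_2+1),\qquad u_1\ge 1+t_1k_1+m(S)(k_1-1). \tag{2}$$

Now choose a codeword, a subset of it from configuration $(t_1+1,t_2-1)$, and a point of $X_2$ outside the codeword. The subset and the point form a free set, since no other codeword contains the subset. Hence
$$\sum_S m(S)=b\binom{w_1}{t_1+1}\binom{w_2}{t_2-1}u_2 ,$$
and the average of $m(S)$ is $\frac{t_2k_1u_2}{(k_2+1)u_1}$. Averaging (2) proves the theorem. $\square$

**Example.** In the Steiner system $S(5,8,24)$, let $X_2$ be a block and $X_1$ its complement. Every other block meets $X_2$ in $0$, $2$ or $4$ points. Hence the block through a set from configuration $(2,3)$ is from configuration $(4,4)$, and these blocks form an $S(2,3,4,4,16,8)$. Both summands in (1) equal $\frac12$, so (1) is attained. For these $t_i,w_i$ and $n_2=8$, Theorem 1 gives $n_1\ge10$, while (1) gives the exact bound $n_1\ge16$.

## 2.2 Divisibility conditions and bounds of Johnson type

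The next lemma is a routine count, and we claim no novelty for it.

**Lemma 3.** If a doubly Steiner system $S(t_1,t_2,w_1,w_2,n_1,n_2)$ exists, then

**(c.1)** $\mu_i(j)$ is an integer for $i=1,2$ and $0\le j\le t_i$;

**(c.2)** if $t_2\ge1$, then $\displaystyle n_1\ge t_1+\frac{k_1\,\mu_2(0)}{U(n_2,w_2,t_2-1)}$;

**(c.3)** if $t_1\ge1$, then $\displaystyle n_2\ge t_2+\frac{k_2\,\mu_1(0)}{U(n_1,w_1,t_1-1)}$.

*Proof.* A set from configuration $(j,t_2)$ lies in $\mu_1(j)$ codewords, and a set from configuration $(t_1,j)$ lies in $\mu_2(j)$ codewords. This gives (c.1).

Fix a $t_1$-set $E\subseteq X_1$. Each of the $\mu_2(0)$ codewords through $E$ has $k_1$ further points in $X_1$. For $x\in X_1\setminus E$, the codewords through $E\cup\{x\}$ cover each $(t_2-1)$-subset of $X_2$ at most once. Hence $k_1\mu_2(0)\le(n_1-t_1)U(n_2,w_2,t_2-1)$, which is (c.2). Condition (c.3) is symmetric. $\square$

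Note that the rounding in $U$ matters. The parameters $S(1,2,2,3,6m+4,12m+7)$ satisfy (c.1) and (c.3), and they would satisfy (c.2) without the rounding. But (c.2) requires $n_1\ge 6m+\frac92$.

# 3. Existence of long doubly Steiner systems

In this section we prove that Lemma 3 cannot be improved for large lengths.

**Theorem 4.** Let $w_1,w_2\ge1$, $0\le t_i\le w_i$ and $t_1+t_2\ge2$. There is an $n_0=n_0(w_1,w_2)$ such that, for all $n_1,n_2\ge n_0$, a doubly Steiner system $S(t_1,t_2,w_1,w_2,n_1,n_2)$ exists if and only if (c.1), (c.2) and (c.3) hold.

We do not compute $n_0$, but it cannot be omitted. The parameters $S(2,3,4,4,13,8)$ satisfy (c.1)–(c.3) and Theorem 1, and they violate (1).

## 3.1 Definitions and known results

We work with sequences of parameters in which the lengths tend to infinity and the weights are fixed. Conclusions hold for all sufficiently late terms, and estimates are uniform in the sets and indices involved.

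A *$k$-graph* is a collection of $k$-sets, called edges, and we identify it with its indicator function. For an integer function $f$ on $k$-sets, the *degree* of a set $E$ is $\deg_f(E)=\sum_{Y\supseteq E}f(Y)$. The largest degree of a $(k-1)$-set is denoted by $\Delta(f)$.

We use Chernoff's bound in the following form. Let $\xi_1,\xi_2,\dots$ be random variables in $[0,L]$. Suppose that the expectation of $\xi_l$, given the preceding variables, is at most a constant $e_l$. Then
$$\Pr\Big[\sum\xi_l\ge y\Big]\le2^{-y/L}\qquad\text{for } y\ge6\sum e_l. \tag{3}$$

The *density* of a $k$-graph $G$ in a configuration is the proportion of the $k$-sets from that configuration which are edges. We call $G$ *typical* if the following holds for every fixed $h$ and for $i=1,2$. For distinct $(k-1)$-sets $F_1,\dots,F_h$, the number of $x\in X_i$ such that all $F_l\cup\{x\}$ are edges is $(1+o(1))n_ip_1\cdots p_h$. Here $p_l$ is the density of $G$ in the configuration obtained by adding a new point of $X_i$ to $F_l$. The same definition is used when there is only one part.

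Suppose that $n_1=\Theta(n_2)$. In some of the configurations choose edges at random, independently or with a prescribed number of edges, with densities bounded away from $0$. By the usual Chernoff bounds, the resulting graph is typical with probability $1-o(1)$. It remains typical if, within these configurations, we add or delete a graph with $\Delta=o(n_1)$.

The *degree vector* of a set $E$ lists, for each configuration, the number of edges from that configuration which contain $E$. The following is a special case of a theorem of Keevash.

**Theorem 5** [9, Theorem 3.2], [8, Theorem 7.8]. Let $H$ be a fixed $k$-graph with $v$ vertices, divided into two parts. Let $G$ be a typical $k$-graph on $X_1\cup X_2$, where $1/v\le n_1/n_2\le v$. Suppose that

- the density of $G$ is bounded away from $0$ in the configurations of the edges of $H$, and is $0$ in all other configurations;
- the degree vector in $G$ of every set $E$ is an integer combination of degree vectors in $H$ of sets from the configuration of $E$.

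Then the edges of $G$ can be partitioned into copies of $H$ which respect the parts. The same holds with one part.

**Theorem 6** [8, Theorem 1.2]. Fix $k\ge0$ and $\lambda\ge1$, and let $n$ be large. Suppose that $\lambda\mid n-k$ and that $k+1-j$ divides $\lambda\binom{n-j}{k-j}$ for $0\le j\le k$. Then the $(k+1)$-subsets of an $n$-set can be partitioned into $(n-k)/\lambda$ collections, each covering every $k$-set exactly $\lambda$ times. (The case $k=0$ is trivial.)

**Theorem 7** [10]. Suppose that in a hypergraph of fixed uniformity every vertex lies in $(1+o(1))D$ edges and every pair lies in $o(D)$ edges, where $D\to\infty$. Then its edges can be partitioned into $(1+o(1))D$ matchings.

## 3.2 Reduction to the tight configurations

A $t$-set is of *class* $\ell$ if it is from configuration $(t_1+\ell,t_2-\ell)$. The classes which occur inside a codeword form an interval $I$ containing $0$.

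For $\ell\in I$ and a set $E$ from configuration $(j_1,j_2)$, let
$$h_\ell(E)=\binom{w_1-j_1}{t_1+\ell-j_1}\binom{w_2-j_2}{t_2-\ell-j_2}$$
if $j_1\le t_1+\ell$ and $j_2\le t_2-\ell$, and let $h_\ell(E)=0$ otherwise. A doubly Steiner system covers a proportion
$$\rho_\ell=\frac{b\,h_\ell(\emptyset)}{\binom{n_1}{t_1+\ell}\binom{n_2}{t_2-\ell}}$$
of the sets of class $\ell$. If $n_2/n_1\to\alpha\in(0,\infty)$, then $\rho_\ell$ has a positive limit $\rho^*_\ell$, and
$$\rho_0^*=1,\qquad \frac{\rho^*_{\ell+1}}{\rho^*_\ell}=\alpha\,\frac{k_1-\ell}{k_2+\ell+1}\qquad(\ell,\ell+1\in I). \tag{4}$$

The next lemma shows that a class with $\rho^*_\ell<1$ imposes no condition.

**Lemma 8.** Assume (c.1) and $n_2/n_1\to\alpha\in(0,\infty)$. Let $0\in I_0\subseteq I$, with $\rho^*_\ell<1$ for $\ell\in I\setminus I_0$. For $\ell\in I_0$, let $G_\ell$ consist of all sets of class $\ell$ except for a graph with $\Delta=o(n_1)$, where $G_0$ has no exceptions. Suppose that for every set $E$ there is an integer $m(E)$ such that
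$$\deg_{G_\ell}(E)=m(E)h_\ell(E)\qquad\text{for all }\ell\in I_0. \tag{5}$$
Then an $S(t_1,t_2,w_1,w_2,n_1,n_2)$ exists.

*Proof.* Taking $\ell=0$ in (5) gives $m(\emptyset)=b$. Fix an integer $M>\max\{\alpha,1/\alpha\}$ such that $(1+1/M)\rho^*_\ell<1$ for all $\ell\in I\setminus I_0$. Let $H$ be the vertex-disjoint union of

- $M$ complete $t$-graphs on sets from configuration $(w_1,w_2)$, and
- one isolated edge of class $\ell$ for each $\ell\in I\setminus I_0$.

Write $b=Mb'+b_0$, with $0\le b_0<M$. Choose $b_0$ disjoint *initial codewords* whose subsets of class $\ell$ lie in $G_\ell$ for all $\ell\in I_0$. A random choice has these properties with probability $1-o(1)$.

We form a $t$-graph $G$ from sets which lie in no initial codeword. For $\ell\in I_0$ we take all such edges of $G_\ell$. For $\ell\in I\setminus I_0$ we take $b'(Mh_\ell(\emptyset)+1)$ such sets of class $\ell$ at random. This is possible by the choice of $M$. We may assume that $G$ is typical.

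The degree vector of $\emptyset$ in $G$ is $b'$ times its degree vector in $H$. Now let $E\ne\emptyset$. If $h_\ell(E)=0$ for all $\ell$, then the degree vector of $E$ is zero. Otherwise, the degree vectors in $H$ of sets from the configuration of $E$ include

- the vector $h(E)=(h_\ell(E))_{\ell\in I}$, from a subset of a complete graph;
- the $\ell$-th unit vector for each $\ell\in I\setminus I_0$ with $h_\ell(E)\neq0$, from a subset of an isolated edge.

Suppose that $E$ lies in $b_E$ initial codewords. By (5), its degree vector in $G$ differs from $(m(E)-b_E)h(E)$ by an integer combination of these unit vectors.

Hence Theorem 5 partitions $G$ into copies of $H$. Take the initial codewords together with the vertex sets of the complete graphs in these copies. They cover every $t$-set at most once, and every set of class $0$ exactly once. $\square$

## 3.3 Proof of Theorem 4

Let $w>s\ge0$, and let $K$ be the complete $s$-graph on an $n$-set. We call an integer function $f$ on $s$-sets *divisible* if
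$$\binom{w-j}{s-j}\ \Big|\ \deg_f(Z)\qquad\text{for every $j$-set } Z,\ 0\le j\le s .$$
The divisible functions form a group. It contains every *clique*, i.e., every complete $s$-graph on $w$ points, and every function whose values are multiples of $w!$. Let $q=w-s+1$, and let $a$ be the remainder of $n-s+1$ modulo $q$.

We need the following proposition, which is proved in Appendix A.

**Proposition 9.** Fix $w>s\ge1$ and $c>0$. Let $n,N\to\infty$, with $N=O(n)$ and $aN\le(1-c)n$, and suppose that $(N-1)K$ is divisible. Then $K$ can be partitioned into graphs $L_1,\dots,L_N$ such that every $K-L_i$ is divisible and $\Delta(L_i)=o(n)$.

*Proof of Theorem 4.* Necessity is Lemma 3. Suppose that sufficiency fails for some fixed $t_i,w_i$. Then there is a sequence of pairs with $n_1,n_2\to\infty$ which satisfy (c.1)–(c.3) and for which no system exists. We pass to subsequences freely.

**Step 1: we may assume that $n_2/n_1\to\alpha\in(0,\infty)$.**

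Otherwise, by symmetry, $n_2/n_1\to\infty$. Then (c.2) forces $t_2=0$ or $k_1=0$, and in both cases (c.2) is void. The right side of (c.3), if present, is at most $Cn_1$ for a constant positive integer $C$.

If $t_2=0$, replace $n_2$ by $Cn_1$. A system for the new pair gives one for the old pair by adding unused points.

If instead $k_1=0$, replace $n_1$ by $\lfloor n_2/C\rfloor$. A system for the new pair gives one for the old pair by deleting the extra points of $X_1$ and the codewords through them.

In both cases the new pair satisfies (c.1)–(c.3).

**Step 2: we may assume that $\rho_1^*=1$ and that $\rho^*_\ell<1$ for $\ell\ne0,1$.**

If $1\in I$, put $r=\mu_2(t_2-1)$. Dropping the rounding in (c.2) gives
$$\rho_1=\frac{k_1r}{n_1-t_1}\le1 .$$
Similarly, $\rho_{-1}\le1$ if $-1\in I$. The ratios in (4) are strictly decreasing. Hence $\rho^*_\ell<1$ for $|\ell|\ge2$, and at most one of $\rho_1^*,\rho^*_{-1}$ equals $1$.

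For $E$ from configuration $(j_1,j_2)$, with $j_1\le t_1$ and $j_2\le t_2$, we have
$$\deg_{G_0}(E)=\mu_1(j_1)\mu_2(j_2)h_0(E). \tag{6}$$
So if $\rho^*_\ell<1$ for all $\ell\neq0$, then Lemma 8 with $I_0=\{0\}$ gives a system, a contradiction. By symmetry we may assume that $1\in I$ and $\rho_1^*=1$. In particular $k_1,t_2\ge1$.

From now on $n=n_2$, $w=w_2$, $s=t_2-1$, and $K$ is the complete $s$-graph on $X_2$. Then $n-s=(q-1)r$, and
$$r\binom{n-j}{s-j}=\mu_2(j)\binom{w-j}{s-j}\qquad(0\le j\le s). \tag{7}$$
Hence $rK$ is divisible.

**Step 3: a partition on $X_1$.**

Consider the integers $x$ such that $t_1+1-j$ divides $x\binom{n_1-j}{t_1-j}$ for all $0\le j\le t_1$. They form a group $\lambda\mathbb Z$, with $\lambda\geq1$. This group contains $n_1-t_1$. It also contains $k_1$, since
$$\frac{k_1}{t_1+1-j}\binom{n_1-j}{t_1-j}=\mu_1(j)\binom{w_1-j}{t_1+1-j}. \tag{8}$$
Define the integers
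$$N=\frac{n_1-t_1}{\lambda},\qquad \kappa=\frac{k_1}{\lambda},\qquad d=N-\kappa r .$$
Then $N=\Theta(n)$, and $0\le d=o(n)$ by Step 2. By Theorem 6, the $(t_1+1)$-subsets of $X_1$ can be partitioned into $D_1,\dots,D_N$, each covering every $t_1$-set $\lambda$ times.

**Step 4: the uncovered sets on $X_2$.**

We construct $s$-graphs $L_1,\dots,L_N$ on $X_2$ such that
$$\sum_iL_i=dK,\qquad K-L_i\text{ is divisible},\qquad \Delta(L_i)=o(n). \tag{9}$$
If $s=0$, the last two conditions are void. We take $d$ of the graphs equal to $K=\{\emptyset\}$ and the others empty.

Let $s\ge1$, and put
$$c_j=\frac{\binom{n-j}{s-1-j}}{\binom{w-j}{s-1-j}}\cdot\frac{n-s+1-a}{q}\qquad(0\le j\le s-1).$$
Keeping only the innermost rounding gives $U(n,w,s)\le c_0$, with equality only if all the $c_j$ are integers. By (c.2),
$$\kappa\mu_2(0)\le N\,U(n,w,s)\le Nc_0 .$$
Comparing the outer terms gives $\kappa r(n-s+1)\le N(n-s+1-a)$, or
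$$aN\le d(n-s+1). \tag{10}$$
If equality holds in (10), then all the $c_j$ are integers.

Define the integer $\sigma=d(q-1)-a\kappa$. Since $N=\kappa r+d$ and $n-s+1=(q-1)r+1$, inequality (10) can be written as
$$\sigma r\ge d(a-1). \tag{11}$$

*Case 1: $\sigma\le0$.* If $d=0$, then $a=0$ by (10). If $d\ge1$, then $\sigma\le0$ implies $a\ge1$, and (11) gives $\sigma=0$ and $a=1$. In both situations equality holds in (10), so the $c_j$ are integers.

If a graph $L$ covers every $(s-1)$-set exactly $a$ times, then the degree of a $j$-set in $K-L$, for $j<s$, is
$$\binom{n-j}{s-1-j}\frac{n-s+1-a}{s-j}=c_j\binom{w-j}{s-j}. \tag{12}$$
Hence $K-L$ is divisible. For $d=a=0$ we therefore take all the $L_i$ empty.

For $a=1$, subtracting the integer (12) from $\binom{n-j}{s-j}$ shows that $s-j$ divides $\binom{n-j}{s-1-j}$. By Theorem 6, $K$ can be partitioned into $n-s+1$ Steiner systems $S(s-1,s,n)$. Since $N=d(n-s+1)$, we obtain (9) by using each of them $d$ times.

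*Case 2: $\sigma\ge1$.* Now $d\ge1$, and
$$\frac{aN}{dn}=(1+o(1))\frac{a\kappa}{d(q-1)}\le(1+o(1))\frac{a\kappa}{a\kappa+1}.$$
Since $a\kappa\le qk_1$, this is at most $1-2c$ for a constant $c>0$.

Let $\Lambda\le w!$ be the least positive integer such that $\Lambda K$ is divisible. Since $(N-d)K=\kappa rK$ is divisible, $\Lambda$ divides $N-d$. So we can write
$$N=N_1+\dots+N_d,\qquad N_l\equiv1\pmod\Lambda,$$
where any two summands differ by at most $\Lambda$. Then $N_l=N/d+O(1)\to\infty$, $aN_l\le(1-c)n$, and $(N_l-1)K$ is divisible.

The $N_l$ take at most two values. Applying Proposition 9 to these values, we partition $K$ into $N_l$ graphs for each $l$. The $d$ partitions together give (9).

**Step 5: completion.**

Let
$$G_1=\{S\cup Y:\ S\in D_i,\ Y\in K\setminus L_i,\ 1\le i\le N\}.$$
Consider the sets of class $1$ which are missing from $G_1$. A set from configuration $(t_1,s)$ lies in $\lambda d=o(n)$ of them. If $s\geq 1$, a set from configuration $(t_1+1,s-1)$ lies in at most $\max_i\Delta(L_i)=o(n)$ of them.

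It remains to verify (5) for $I_0=\{0,1\}$. Let $E$ be from configuration $(j_1,j_2)$.

- Let $j_1\le t_1$ and $j_2\le s$. By (9), (7) and (8),
$$\deg_{G_1}(E)=\frac{\lambda\binom{n_1-j_1}{t_1-j_1}}{t_1+1-j_1}\cdot\kappa r\binom{n-j_2}{s-j_2}=\mu_1(j_1)\mu_2(j_2)h_1(E).$$
The multiplier is the same as in (6).
- Let $j_1\le t_1$ and $j_2=t_2$. Then $\deg_{G_1}(E)=h_1(E)=0$, and (6) suffices.
- Let $j_1=t_1+1$ and $j_2\le s$, with $E\cap X_1\in D_i$. Then $\deg_{G_0}(E)=h_0(E)=0$. By (9), $\deg_{G_1}(E)=\deg_{K-L_i}(E\cap X_2)$ is a multiple of $\binom{w-j_2}{s-j_2}=h_1(E)$.

For all other sets both sides of (5) vanish. By Lemma 8 the system exists, a contradiction. $\square$

## 3.4 Optimal codes and diameter perfect codes

**Corollary 10.** Fix $w_1,w_2\ge1$ and $2\le t\le w_1+w_2$. For all sufficiently large $n_1,n_2$ with $n_i\equiv w_i \pmod{(w_i!)^2}$,
$$T\big(w_1,n_1,w_2,n_2,2(w_1+w_2-t+1)\big)=\min_{\substack{t_1+t_2=t\\0\le t_i\le w_i}}\frac{\binom{n_1}{t_1}\binom{n_2}{t_2}}{\binom{w_1}{t_1}\binom{w_2}{t_2}} .$$

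*Proof.* Every term of the minimum is an upper bound, since each $t$-set is covered at most once. Let $(t_1,t_2)$ attain the minimum.

For $j+m\le w_i$ we have $\binom{n_i-j}{m}\equiv\binom{w_i-j}{m}\pmod{w_i!}$, so $\binom{w_i-j}{m}$ divides $\binom{n_i-j}{m}$. Hence (c.1) holds, and no rounding occurs in (c.2) and (c.3). These two conditions are then either void or equivalent to $\rho_1\le1$ and $\rho_{-1}\le1$, which hold by minimality. Now apply Theorem 4. $\square$

**Corollary 11.** Fix $w_1,w_2\ge1$ and $2\le t\le w_1+w_2$, and let $D=w_1+w_2-t$. For all sufficiently large $n_1,n_2$, a $D$-diameter perfect doubly constant weight code exists if and only if (c.1)–(c.3) hold for some $t_1,t_2$ with $t_1+t_2=t$ and $0\le t_i\le w_i$.

*Proof.* If the conditions hold, use Theorem 4 and [11, Lemma 65].

Conversely, Yao, Lv and Wang [17] proved that for large $n_1,n_2$ the maximum size of an anticode of diameter $D$ is $\binom{n_1-t_1}{w_1-t_1}\binom{n_2-t_2}{w_2-t_2}$, for some such $t_1,t_2$. A $D$-diameter perfect code therefore has $b$ codewords. It covers every set from configuration $(t_1,t_2)$ at most once, and hence exactly once. Now apply Lemma 3. $\square$

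# Appendix A. Proof of Proposition 9

We use the notation introduced before Proposition 9, and denote the $n$-set by $X$. For $s\ge2$ we first construct graphs whose degrees are correct modulo $q$ on most $(s-1)$-sets. We then correct all the degrees with few additional edges.

The corrections are given by two lemmas. Elimination by cliques, used in the first, goes back to Graver and Jurkat [5] and Wilson [16]. The second is a random greedy embedding of the kind used in [4, 7].

For an integer function $f$ on $s$-sets, let $B(f)$ be the collection of $(s-1)$-sets whose degree is not a multiple of $q$.

**Lemma 12.** Let $s\ge2$ and $N=O(n)$. Let $f_1,\dots,f_N$ be integer functions such that every $(s-1)$-set belongs to $o(n)$ of the $B(f_i)$. Then there are nonnegative integer functions $g_i$ such that every $f_i-g_i$ is divisible and $\Delta(\sum_i g_i)=o(n)$.

*Proof.* We treat each $f=f_i$ with independent random choices. Choose a uniformly random set $A\subseteq X$ of size $m=\lfloor n^{1/3}\rfloor$. For every $Z\subseteq X\setminus A$ with $|Z|\le s$, choose independently a uniformly random $w$-set $A_Z\subseteq A$.

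We process the sets $Z$ in order of decreasing size. At $Z$ we add to $f$ multiples of cliques on sets $Z\cup W$, with $W\subseteq A$. This changes only the values at sets $Y$ with $Y\setminus A\subseteq Z$, so it does not disturb the earlier steps.

Fix a $(w-s)$-set $W_0\subseteq A_Z$. For every $s$-set $Y$ with $Y\setminus A=Z$ and $Y\cap A_Z=\emptyset$, cancel the value at $Y$ by a multiple of the clique on $Y\cup W_0$. Every other edge $Y'$ of this clique with $Y'\setminus A=Z$ meets $A_Z$. In particular, the steps with $|Z|=s$ cancel all values at sets disjoint from $A$.

If $|Z|=s-1$ and $Z\notin B(f)$, we do more. The only remaining nonzero values at supersets of $Z$ are at the sets $Z\cup\{y\}$ with $y\in A_Z$, and their sum is a multiple of $q$. Since $q<w$, the indicator vectors of the $q$-subsets of $A_Z$ generate all integer vectors on $A_Z$ whose sum is a multiple of $q$. So we cancel these values too, by cliques on $Z\cup W$ with $W\subseteq A_Z$.

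Finally, reduce all values modulo $w!$ and call the result $g_i$. Then $f_i-g_i$ is divisible and $0\le g_i<w!$. The support of $g_i$ lies in
$$\mathcal E_i=\big\{Y:\ Y\cap A_{Y\setminus A}\ne\emptyset,\ \text{and either } |Y\cap A|\ge2\text{ or }Y\setminus A\in B(f_i)\big\}.$$
For a fixed $s$-set $Y$,
$$\Pr[Y\in\mathcal E_i]\le O(m^2/n^2)+\frac{w}{n-s+1}\,\big|\{y\in Y: Y\setminus\{y\}\in B(f_i)\}\big| .$$
The sum of these probabilities over $i$ is $o(1)$.

Fix an $(s-1)$-set $F$, and let $\xi_i=\deg_{\mathcal E_i}(F)$. The $\xi_i$ are independent, and the expectation of their sum is at most $\theta n$, where $\theta=o(1)$. We may assume that $\theta\ge1/\log n$.

Given $A$, at most $m$ of the edges $F\cup\{x\}$ have $x\in A$. For $x\notin A$, membership of $F\cup\{x\}$ in $\mathcal E_i$ requires that $F$ meets $A_{(F\setminus A)\cup\{x\}}$. These events are independent, and each has probability at most $sw/m$. By (3),
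$$\Pr[\xi_i>n^{3/4}]\le 2^{-\Omega(n^{3/4})}.$$
Applying (3) to the variables $\min\{\xi_i,n^{3/4}\}$, we find that $\sum_i\xi_i\le6\theta n$, except with probability $2^{-\Omega(\theta n^{1/4})}$. A union bound over $F$ completes the proof. $\square$

**Lemma 13.** Let $s\ge2$, and let $G$ be a typical $s$-graph on $X$ with density bounded away from $0$. Let $Y_1,Y_2,\dots$ be $s$-sets, not necessarily distinct, with $\Delta(\sum_l Y_l)=o(n)$. Then $G$ has edge-disjoint subgraphs $\Gamma_l$ such that every $\Gamma_l-Y_l$ is divisible and $\Delta(\sum_l\Gamma_l)=o(n)$.

*Proof.* Take a clique $Q$ with a distinguished edge $Y$, called the root. For every other edge $Y'$ of $Q$, take a clique $Q_{Y'}$ on $Y'$ and $w-s$ new points. Then
$$\Gamma=\sum_{Y'\ne Y}(Q_{Y'}-Y')$$
is an $s$-graph, and $\Gamma-Y=\sum Q_{Y'}-Q$ is divisible. Every edge of $\Gamma$ has a vertex outside the root. Let $z$ be the number of vertices outside the root.

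Since $G$ is typical, we can embed these vertices one at a time. Thus, after identifying the root with $Y_l$, there are at least $\gamma n^z$ embeddings of $\Gamma$ in $G$, for a constant $\gamma>0$.

Let $\Delta(\sum Y_l)\le\theta n$, where $1/\log n\le\theta=o(1)$. For $l=1,2,\dots$, choose uniformly an embedding rooted at $Y_l$ which avoids all edges used earlier. Stop if the graph of used edges has $\Delta>\sqrt\theta\,n$. Before we stop, only $O(\sqrt\theta\,n^z)$ embeddings contain a used edge, so at least $\gamma n^z/2$ are available.

Fix an $(s-1)$-set $F$, and let $0\le j\le s-1$. If $|F\setminus Y_l|=j$, then the $l$-th embedding contains the points of $F$ with conditional probability $O(n^{-j})$. In that event it adds at most $|\Gamma|$ to the degree of $F$. The number of indices $l$ with $|F\setminus Y_l|=j$ is $O(\theta n^{j+1})$.

Hence the conditional expectations of the contributions to the degree of $F$ are bounded by constants whose sum is $O(\theta n)$. By (3), this degree exceeds $\sqrt\theta\,n$ with probability at most $2^{-\sqrt\theta n/|\Gamma|}$. By a union bound over $F$, with positive probability we never stop. $\square$

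*Proof of Proposition 9.*

*Case 1: $s=1$.* Here $q=w$, $n\equiv a\pmod w$, and $w$ divides $(N-1)n$. So $n-aN$ is a nonnegative multiple of $w$. Give $a$ points to each $L_i$, and distribute the other points in groups of $w$, as evenly as possible. Then $w$ divides $n-|L_i|$, and $\Delta(L_i)=|L_i|=n/N+O(1)=o(n)$.

*Case 2: $s\ge2$.* It suffices to prove the statement along subsequences on which $aN/n\to p\in[0,1-c]$. Partition $K$ into $G'$ and $G$ by placing each edge in $G'$ independently with probability $p$. We may assume that $G$ is typical, with density $1-p+o(1)$, and that every $(s-1)$-set has degree $pn+o(n)$ in $G'$.

We color the edges of $G'$ with $pn+o(n)$ colors so that edges with $s-1$ common points have different colors. For $p=0$ there is nothing to color. For $p>0$ we apply Theorem 7 to the hypergraph whose vertices are the $(s-1)$-sets, and in which each edge of $G'$ is represented by its $s$ subsets of size $s-1$. Two vertices lie in at most one edge of this hypergraph.

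By discarding $o(n)$ colors, or adding $o(n)$ unused colors, we obtain exactly $aN$ colors. Every $(s-1)$-set lies in $o(n)$ discarded edges, and it lies in an edge of each color, apart from $o(n)$ colors. Divide the colors into $N$ groups of size $a$, and let $R_i$ consist of the edges whose color is in the $i$-th group.

If an $(s-1)$-set lies in an edge of each color of the $i$-th group, then its degree in $K-R_i$ is $n-s+1-a$, a multiple of $q$. Hence the functions $f_i=K-R_i$ satisfy the hypothesis of Lemma 12. Let $g_i$ be the functions given by that lemma.

Apply Lemma 13 to $G$ and to the list of the edges of all the $g_i$, taken with their multiplicities. Let $R_i'$ be the union of $R_i$ and the graphs $\Gamma_l$ which come from $g_i$. The graphs $R'_i$ are edge-disjoint, every $K-R_i'$ is divisible, and $\Delta(R_i')=o(n)$.

The graph of the remaining edges is
$$K-\sum_iR_i'=\sum_i(K-R_i')-(N-1)K,$$
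so it is divisible. It differs from $G$ by a graph with $\Delta=o(n)$, so it is typical, with density $1-p+o(1)$. By Theorem 5 it can be partitioned into cliques.

Assign each clique independently to a uniformly random index $i$. Let $L_i$ be the union of $R_i'$ and the cliques assigned to $i$. Then the $L_i$ partition $K$, and every $K-L_i$ is divisible.

An $(s-1)$-set lies in at most $n$ of the cliques. By (3) and a union bound, with positive probability no $(s-1)$-set lies in more than $\max\{6n/N,\sqrt n\}$ cliques with the same index. Since $N\to\infty$, this gives $\Delta(L_i)=o(n)$. $\square$
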